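# Well-Conditioned Overlapping Subdomains for Graph-Structured Problems without Positive Definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether a well-conditioned graph-structured linear system must have well-conditioned overlapping subproblems. We show that, if the matrix is symmetric or monotone, every subdomain can be completed with some of its $m$ neighboring nodes so that its condition number is $O(m)$. The overlapping Schwarz scheme then converges for large enough overlap, synchronously and asynchronously, with no hypothesis on the subproblems. If monotonicity fails by a small margin $\epsilon$, the bound becomes $O(me^{O(\epsilon m)})$. Both bounds are optimal for monotone and nearly monotone matrices: on a two-dimensional network with condition number at most 7, a topological obstruction forces this growth however the overlap is shaped. With two subdomains and a bounded global condition number, the worst-case overlap that the scheme needs is $\Theta(\log m+\epsilon m)$.

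**Index Terms**—decomposition, indefinite systems, principal submatrices, asynchronous

## I. Introduction

Estimation, control, and equilibrium problems on large networks are often solved by assigning one region of the network to each processor. In the scheme of Shin, Zavala, and Anitescu [1], a form of restricted additive Schwarz [2], each region is enlarged by $\omega$ hops. Its processor solves the original equations there, with the outside variables frozen, and keeps the part of the solution that it owns. For a positive definite (PD) matrix $H$, the convergence factor decays exponentially in $\omega$.

The appendix of [1] extends the underlying decay estimate to certain matrices that are not PD. It suggests that the convergence analysis could follow, with games and dynamical systems in mind. Definiteness has a second role, however: it passes to principal submatrices, and invertibility does not. This raises our question. *Does a well-conditioned graph-structured problem have well-conditioned overlapping subproblems at all?* The subdomains of [1] can all be singular. For symmetric and monotone matrices, adjusting one layer of nodes repairs this. The cost is proportional to the size of that layer, and in general adjusting more layers cannot reduce it.

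Earlier work avoids the question. Nonsingular M-matrices pass their structure to submatrices [3]. The analysis of constrained problems in [4] assumes that all subproblems are uniformly regular, and the algebraic theory in [7] takes the local solvers as given. In [5], [6], regularity comes from second-order optimality conditions and penalized subproblems. Our contributions are:

1. We prove that subdomains with an explicit condition number bound exist, using only properties of the global matrix. For symmetric and monotone matrices we give a local algorithm that finds them.
2. We deduce synchronous and asynchronous convergence, in particular for every nonsingular symmetric matrix, and determine the order of the overlap required.
3. We prove a matching lower bound on conditioning for overlaps of arbitrary shape.

Several tools come from elsewhere. Signs that give bounded Cayley transforms, or bounded bases of Lagrangian subspaces, were studied in [8]–[10], where the idea of maximizing a determinant appears. We also use polynomial decay estimates [11] and an algebraic form of impedance conditions [12]. The lower bound uses the flux argument for quantum Hall edge states [13], [14] and the imaginary gauge transformation of [15]. Its closest rigorous antecedent is [16], which finds edge spectrum within $O(R^{-1}\log R)$ of any point of the gap for self-adjoint operators on regions of scale $R$. To match our upper bound we need a real example with no logarithmic loss, together with its nonnormal perturbations.

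Section II fixes the setting and Section III constructs the subdomains. Section IV treats convergence, Section V implementation, and Section VI the obstruction. Section VII lists what remains open. Proofs are collected in the Appendix.

## II. Basic Notation and Setting

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho$ for the spectral radius, and $*$ for the conjugate transpose. Subvectors $x_X$ are extended by zeros when needed. Submatrices are $H_{X,Y}$, and $H_X:=H_{X,X}$. We set $\|H_X^{-1}\|=\infty$ if $H_X$ is singular. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

Let $G(V,E)$ be a graph on $n$ nodes with distance $d_G$. We solve
$$Hx=f,\qquad H\in\mathbb R^{n\times n}. \tag{1}$$
The matrix has *bandwidth* at most $B\ge1$, meaning that $H_{ij}=0$ whenever $d_G(i,j)>B$. Its condition number is $\kappa:=\|H\|\|H^{-1}\|$. We call $H$ *monotone* if $H+H^T\succeq0$. Examples are the Jacobians of monotone games and the optimality systems of equality-constrained convex quadratic programs, with the constraint rows negated.

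Given a partition $V_1,\dots,V_K$ of $V$, the overlapping subdomains of [1] are
$$V_k^\omega:=\{i\in V: d_G(i,V_k)\le\omega\}.$$

**Example 1.** Minimize $\sum_i x_i^2$ subject to $x_{i+1}=g_i$ for $i\in\mathbb Z_N$, with multipliers $\lambda_i$. Let $x_i,\lambda_i$ be the two nodes of stage $i$, and join nodes in equal or consecutive stages. Then $H$ is a direct sum of blocks $\begin{bmatrix}2&1\\-1&0\end{bmatrix}$ acting on $(x_{i+1},\lambda_i)$. It is monotone, $\kappa<6$, and every eigenvalue is 1, so the spectral hypothesis in the appendix of [1] holds. Yet for $\omega\ge1$, each $V_k^\omega\ne V$ contains some $\lambda_i$ without $x_{i+1}$. Its submatrix therefore has a zero row.

## III. Conditioning of Graph-Induced Submatrices

We first define a quantity that covers symmetric and monotone matrices together, and specify the freedom allowed in choosing a subdomain.

**Definition 1.**

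(a) $H$ has *defect at most* $\epsilon\ge0$ if there is $\zeta\in\mathbb C$ with $|\zeta|=1$ such that
$$\operatorname{Re}(\zeta x^*Hx)\ge-\epsilon\|H\|\|x\|^2\quad\text{for all }x\in\mathbb C^n.$$

(b) The *layer* $\Gamma(A)$ of $A\subseteq V$ consists of the nodes $j\notin A$ such that $H_{ij}\ne0$ or $H_{ji}\neq0$ for some $i\in A$.

(c) A *completion* of $A$ is a set $W$ with $A\subseteq W\subseteq A\cup\Gamma(A)$.

Monotone matrices have defect zero, with $\zeta=1$. So do all symmetric matrices, with $\zeta=\mathrm i$.

**Assumption 1.** $H$ is nonsingular and has defect at most $\epsilon$, where $10\kappa^2\epsilon\le1$.

Some restriction is necessary: a cyclic permutation matrix has $\kappa=1$, and all its nonempty proper principal submatrices are singular.

Keeping or discarding a node of the layer will correspond to choosing a sign. The next lemma makes these choices.

**Lemma 1.** *Let $C\in\mathbb C^{m\times m}$ and $\|C\|\le\tau$, where $\tau\ge1$. Some sign matrix $D$ satisfies*
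$$\|(I-DC)^{-1}\|_F\le\sqrt{m(m+1)/2}\;\tau^{m-1}.$$

See Appendix A for the proof. When $\tau=1$, the nilpotent shift gives equality for every $D$.

To state the main result, put
$$\mu(m):=m\,e^{16\kappa^2\epsilon m},\qquad q:=\frac{\kappa-1}{\kappa+1},\qquad \ell:=\Big\lfloor\frac{\omega+B}{2B}\Big\rfloor .$$

**Theorem 1.** *Under Assumption 1, every $A\subseteq V$ with $m:=|\Gamma(A)|\ge1$ has a completion $W$ with the following properties.*

*(a) $H_W$ is nonsingular, and*
$$\|H\|\,\|H_W^{-1}\|\le21\kappa^2\mu(m). \tag{2}$$

*(b) If $(Hz)_W=0$ and $A_0\subseteq A$ satisfies $d_G(A_0,V\setminus A)>\omega$, then*
$$\|z_{A_0}\|\le12\kappa\,\mu(m)\,q^{\ell}\,\|z_{\Gamma(W)}\|. \tag{3}$$

Appendix B contains the proof. If $m=0$, then $A$ is decoupled from the rest of the network. In that case $H_A$ is nonsingular and (3) holds with $W=A$.

**Remark 1.** The base $q$ in (3) depends only on the *global* condition number. Applying a decay estimate to $H_W^{-1}$, as in [1], [4], would give a base that tends to one as $m$ grows.

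## IV. Decentralized Architecture with Completed Overlap

Let $W_k$ be a completion of $V_k^\omega$ with $H_{W_k}$ nonsingular. Let $m_k:=|\Gamma(V_k^\omega)|$, and let $\nu_k$ be the number of sets $V_{k'}$ that meet $\Gamma(W_k)$. Processor $k$ evaluates
$$\Psi_k(x):=\big(H_{W_k}^{-1}(f_{W_k}-H_{W_k,V\setminus W_k}\,x_{V\setminus W_k})\big)_{V_k}.$$

### A. Synchronous Coordination

The synchronous scheme is $x^{(t+1)}_{V_k}=\Psi_k(x^{(t)})$ for all $k$. We denote its iteration matrix by $S^\omega$ and the error by $e^{(t)}:=x^{(t)}-H^{-1}f$.

**Theorem 2.** *Let Assumption 1 hold and choose the $W_k$ by Theorem 1. Then*
$$\max_k\|e^{(t)}_{V_k}\|\le\alpha^t\max_k\|e^{(0)}_{V_k}\|,\qquad \alpha:=12\kappa\,q^\ell\max_k\sqrt{\nu_k}\,\mu(m_k).$$

This is proved in Appendix C. Let $m,\nu\ge1$ bound the $m_k$ and $\nu_k$. Since $q\le e^{-2/\kappa}$, we have $\alpha<1$ whenever
$$\omega\ge B+B\kappa\big[\log(12\kappa m\sqrt\nu)+16\kappa^2\epsilon m\big]. \tag{4}$$

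**Remark 2.** The numbers $m_k$ and $\nu_k$ depend on $\omega$, but never exceed $n$. Thus overlap $O(B\kappa\log(2\kappa n))$ suffices for every nonsingular symmetric or monotone matrix, on every graph and with every partition.

### B. Asynchronous Coordination

Now processor $k$ updates only at times $t\in\mathcal T_k$. It applies $\Psi_k$ to the vector whose $V_{k'}$ block is taken from time $\delta_{k,k'}(t)\in\{0,\dots,t\}$. We use the total asynchronism model of [17].

**Assumption 2.** Each $\mathcal T_k$ is infinite, and each $\delta_{k,k'}(t)$ tends to infinity with $t$.

**Theorem 3.** *In the setting of Theorem 2, if $\alpha<1$ and Assumption 2 holds, the asynchronous iterates converge to the solution of (1).*

The proof is also in Appendix C.

### C. Necessary Size of the Overlap

Both terms of (4) that grow with $m$ are needed, even with two subdomains and no delays.

**Theorem 4.** *Let $m\ge8$, $\omega\ge1$, and $0\le\epsilon\le1/20$. There is a problem with $K=2$, $B=1$, $\kappa\le162$, defect at most $\epsilon$, and $\max_km_k=m$, for which every pair of nonsingular completions gives*
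$$\rho(S^\omega)\ge\tfrac15\,4^{-\omega}\max\{m-7,\ (1+2\epsilon)^{m-1}\}^{1/4}.$$

Appendix D gives the construction. Fix $K=2$, $B=1$, and a bound $\bar\kappa\ge162$ on $\kappa$, and let $\epsilon\le1/(10\bar\kappa^2)$. By (4) and Theorem 4, the overlap needed in the worst case, with the best completions, is $\Theta(\log m+\epsilon m)$ as $m\to\infty$.

## V. Implementation Details

When $\epsilon=0$, a processor can find its completion from $\zeta$, $\|H\|$, and its local matrix. Write $\Gamma=\Gamma(A)$ and $\bar A=A\cup\Gamma$. Let $T:\mathbb C^\Gamma\to\mathbb C^{\bar A}$ be extension by zero.

**Algorithm 1** (Completion of a subdomain)

1. Form $M=\zeta H_{\bar A}/\|H\|+TT^*$ and $C=2T^*M^{-1}T-I$.
2. Start from $D=0$. Set each $D_{ii}$ in turn to the sign that gives the larger $|\det(I-DC)|$.
3. While reversing one or two signs more than doubles $|\det(I-DC)|$, make such a reversal.
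4. Return $W=A\cup\{i\in\Gamma:D_{ii}=1\}$.

**Lemma 2.** *Let Assumption 1 hold with $\epsilon=0$. Steps 2 and 3 take $O(m^3)$ arithmetic operations, and the output satisfies Theorem 1 with $\mu(m)$ replaced by $3m/2$.*

See Appendix E for the proof. The completion does not depend on $f$, and the subsequent iteration uses only real principal submatrices of $H$.

## VI. Case Study

We now show analytically that the growth in (2) persists when the whole overlap can be redesigned.

Let $N$ be a positive multiple of 8. The network is a torus with $2N^2$ nodes. *Row* $j\in\mathbb Z_N$ carries two vectors $a_j,b_j\in\mathbb R^N$, indexed by the position $s\in\mathbb Z_N$. Put $(Uv)(s)=v(s+1)$, $P=I+U$, and $Q=I-U$. Define $L$ by
$$
\begin{aligned}
(Lx)_{a_j}&=a_{j-1}-a_{j+1}-Q^*b_{j+1}-P^*b_j,\\
(Lx)_{b_j}&=(U-U^*)b_j+Qa_{j-1}+Pa_j .
\end{aligned}\tag{5}
$$
This matrix is real and skew-symmetric, and each node has six neighbors with weights $\pm1$. The system $Lx=f$ is the equilibrium condition of a network game with pairwise zero-sum interactions.

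Let $\phi(s)$ be the cyclic distance from $s$ to 0. Let $\Omega$ multiply all variables at position $s$ by $e^{\gamma\phi(s)}$, where $\gamma=2\epsilon/5$. For $L\otimes L$, a *slab* is the product of a row with the whole second torus.

**Theorem 5.**

*(a) For $0\le\epsilon\le1/20$, the matrix $H=\Omega L\Omega^{-1}$ has $\kappa\le7$ and defect at most $\epsilon$. Every node set $W$ that contains one row and is disjoint from another satisfies*
$$\|H\|\,\|H_W^{-1}\|\ge\frac N{36}\,e^{\epsilon N/20}.$$

*(b) The real symmetric matrix $H=L\otimes L$ has $\kappa\le34$. Every node set $W$ that contains one slab and is disjoint from another satisfies $\|H\|\|H_W^{-1}\|\ge N/32$.*

The proof is in Appendix F. To compare (a) with Theorem 1, split the torus into two groups of $N/2$ consecutive rows. Each has a layer of size $m=3N$, and (a) applies to every $W$ with $V_k\subseteq W\subseteq V_k^\omega$ and $\omega<N/4$. For $\epsilon=0$, the best value of $\|H\|\|H_W^{-1}\|$ is therefore $\Theta(m)$. For $\epsilon\le1/490$, it is $me^{\Theta(\epsilon m)}$ up to constant factors. Part (b) gives growth at least of order $m^{1/3}$ for real symmetric matrices on graphs of bounded degree.

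**Remark 3.** These lower bounds concern subproblems obtained by freezing variables, as in [1]. They do not restrict methods that change the local equations. Indeed, Appendix B shows that the damped matrix $M$ satisfies $\|M^{-1}\|\le5\kappa^2$ for every $m$.

## VII. Conclusions and Future Work

For symmetric and monotone problems, global invertibility suffices for decomposition with overlap, provided that one layer of each subdomain is chosen with care. The resulting loss of conditioning is linear in the size of that layer. A fixed violation of monotonicity, however small, can make it exponential.

For real symmetric matrices, the optimal growth lies between $m^{1/3}$ and $m$, and we have not determined it. We have not optimized the dependence on $\kappa$, and Lemma 2 covers only $\epsilon=0$. It also remains open whether the divergence in Theorem 4 can be forced for overlaps of arbitrary shape.

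## Appendix

### A. Proof of Lemma 1

There are finitely many sign matrices, so by a limit in $\tau$ we may assume $C=\tau C_0$ with $\|C_0\|<1$. Put
$$\Delta(D)=\det(I-DC_0),\quad Y=(I-DC_0)^{-1},\quad X=(I+DC_0)Y=2Y-I.$$
Let $D^J$ be $D$ with the signs in $J$ reversed. The rows of $(I-D^JC_0)Y$ are those of $X$ on $J$ and those of $I$ elsewhere. This gives the principal pivot identity
$$\Delta(D^J)=\Delta(D)\det X_J. \tag{6}$$
Also $X+X^*=2Y^*(I-C_0^*C_0)Y\succeq0$, so $|X_{ij}+\overline{X_{ji}}|^2\le4\operatorname{Re}X_{ii}\operatorname{Re}X_{jj}$. For $i\ne j$, expand this and substitute $X_{ij}X_{ji}=X_{ii}X_{jj}-\det X_{\{i,j\}}$ to get
$$|X_{ij}|^2+|X_{ji}|^2\le2\operatorname{Re}(X_{ii}\overline{X_{jj}})+2\operatorname{Re}\det X_{\{i,j\}}. \tag{7}$$

Let $\mathbb E$ denote the average over all sign matrices. It is invariant under $D\mapsto D^J$. Multiply (7) by $|\Delta|^2$ and apply (6) and the Cauchy–Schwarz inequality:
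$$\mathbb E\big[|\Delta|^2(|Y_{ij}|^2+|Y_{ji}|^2)\big]\le\mathbb E|\Delta|^2.$$
Likewise, $\Delta(D)Y_{ii}=\frac12(\Delta(D)+\Delta(D^{\{i\}}))$ gives $\mathbb E|\Delta Y_{ii}|^2\le\mathbb E|\Delta|^2$. Summing over the entries,
$$\mathbb E\|\operatorname{adj}(I-DC_0)\|_F^2\le\tfrac{m(m+1)}2\,\mathbb E|\Delta|^2 .$$

The determinant and the adjugate entries are multilinear polynomials in the $D_{ii}$, and the latter have degree at most $m-1$. Distinct multilinear monomials are orthonormal under $\mathbb E$. Replacing $C_0$ by $\tau C_0$ multiplies each term of degree $d$ by $\tau^d$. Hence
$$\mathbb E\|\operatorname{adj}(I-DC)\|_F^2\le\tfrac{m(m+1)}2\,\tau^{2(m-1)}\,\mathbb E|\det(I-DC)|^2.$$
The last average is at least 1, because the constant term is 1. Thus some $D$ with nonzero determinant satisfies the same inequality without the averages. ∎

### B. Proof of Theorem 1

Replace $H$ by $\zeta H/\|H\|$. Then $\|H\|=1$, $\|H^{-1}\|=\kappa$, and $\operatorname{Re}x^*Hx\ge-\epsilon\|x\|^2$. We use $\Gamma,\bar A,T$, and $M=H_{\bar A}+TT^*$ from Section V.

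*Step 1: The damped matrix.* Let $x$ be supported on $\bar A$. The real part of $x^*Mx$ gives
$$\|x_\Gamma\|^2\le\|x\|\|Mx\|+\epsilon\|x\|^2. \tag{8}$$
On $\bar A$ we have $Hx=Mx-x_\Gamma$. Outside $\bar A$, the vector $Hx$ depends only on $x_\Gamma$ and has norm at most $\|x_\Gamma\|$. Therefore
$$\|x\|/\kappa\le\|Hx\|\le\|Mx\|+\sqrt2\|x_\Gamma\|.$$
If $\|x\|=1$ and $\|Mx\|\le1/(5\kappa^2)$, the right side is at most $(0.2+\sqrt{0.6})/\kappa<1/\kappa$, a contradiction. Thus $\|M^{-1}\|\le5\kappa^2$.

By (8), $\|T^*M^{-1}\|^2\le5\kappa^2+25\kappa^4\epsilon$. The same argument applies to $H^*$, so
$$\|T^*M^{-1}\|\le\sqrt8\,\kappa,\qquad\|M^{-1}T\|\le\sqrt8\,\kappa. \tag{9}$$

*Step 2: The completion.* Let $\mathcal H$ be the space of vectors supported on $\bar A$ with $(Hx)_A=0$. Its elements are exactly $x=M^{-1}Tg$ with $g\in\mathbb C^\Gamma$. With $C=2T^*M^{-1}T-I$,
$$x_\Gamma=\tfrac12(I+C)g,\qquad(Hx)_\Gamma=\tfrac12(I-C)g.$$
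It follows that
$$\|g\|^2-\|Cg\|^2=4\operatorname{Re}x^*Hx\ge-32\kappa^2\epsilon\|g\|^2,$$
so $\|C\|\le e^{16\kappa^2\epsilon}$. Lemma 1 provides $D$ with $\|(I-DC)^{-1}\|\le\mu(m)$. Put $J=\{i:D_{ii}=1\}$ and $W=A\cup J$.

Define the *data* of $x\in\mathcal H$ to be the vector $u$ equal to $Hx$ on $J$ and to $x$ on $\Gamma\setminus J$. Then $u=\frac12(I-DC)g$. Every $u$ is thus the data of exactly one $x\in\mathcal H$, and
$$\|x\|\le2\sqrt8\,\kappa\,\mu(m)\|u\|. \tag{10}$$

*Step 3: Part (a).* Given $h$ supported on $W$, put $x^0=M^{-1}h$. Let $x\in\mathcal H$ have data $Dx^0_\Gamma$. Then $x^0+x$ vanishes on $\Gamma\setminus J$, and $(H(x^0+x))_W=h$. Hence $H_W$ is invertible. By (9) and (10),
$$\|H_W^{-1}\|\le5\kappa^2+16\kappa^2\mu(m)\le21\kappa^2\mu(m).$$

*Step 4: Part (b).* We may set $z$ to zero outside $W\cup\Gamma(W)$. The vector $x=z_{\bar A}$ lies in $\mathcal H$. Its data equal $-H_{J,V\setminus\bar A}z_{V\setminus\bar A}$ on $J$ and $z$ on $\Gamma\setminus J$, so $\|u\|\le\|z_{\Gamma(W)}\|$.

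The vector $Hx$ is supported outside $A$. For $1\le j\le\ell$, the matrix $(H^*H)^{j-1}H^*$ has bandwidth at most $(2\ell-1)B\le\omega$. Hence $(H^*H)^jx$ vanishes on $A_0$.

The scaled Chebyshev polynomial $p$ of degree $\ell$ has $p(0)=1$ and $|p|\le2q^\ell$ on $[\kappa^{-2},1]$. (For $\kappa=1$, take $p(s)=(1-s)^\ell$.) Consequently
$$\|z_{A_0}\|=\|(p(H^*H)x)_{A_0}\|\le2q^\ell\|x\|.$$
Now apply (10) and $4\sqrt8<12$. ∎

### C. Proof of Theorems 2 and 3

Suppose that processor $k$ reads a vector with error $e$. Extend its subproblem solution by the values read, and let $z$ be the resulting error. Then $(Hz)_{W_k}=0$ and $z=e$ outside $W_k$. By (3) with $A_0=V_k$,
$$\|z_{V_k}\|\le\alpha\max_{k'}\|e_{V_{k'}}\|.$$
This proves Theorem 2.

For Theorem 3 we follow [17]. Let $r=\max_k\|e_{V_k}^{(0)}\|$. By induction on time, all block errors are at most $r$. Suppose that they are at most $\alpha^jr$ from some time on. By Assumption 2, all sufficiently late updates read only such blocks, and every processor eventually makes such an update. From then on, all block errors are at most $\alpha^{j+1}r$. ∎

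### D. Proof of Theorem 4

*Step 1: Construction.* Let $\tau=\sqrt{1+2\epsilon}$. We will choose $C\in\mathbb R^{m\times m}$ with $\|C\|\le\tau$, and $R\in\mathbb R^{r\times m}$ with $RR^T=I$.

Place $o,y,p\in\mathbb R^m$ at levels $-2,-1,0$, respectively. Place $v_s\in\mathbb R^r$ at level $s$ for $1\le s\le2\omega+1$. Join nodes whose levels differ by at most one. With $v_0:=Rp$, let $\Lambda$ fix $p,y,o$ and replace each $v_s$, $s\ge1$, by $v_s-v_{s-1}/2$. In the order $p,y,o,v$, set
$$H=\Lambda^T\begin{bmatrix}H_0&0\\0&I\end{bmatrix}\Lambda,\qquad
H_0=\begin{bmatrix}2(I-C)&-2I&0\\2C&I&I\\0&-I&I\end{bmatrix}.$$
The quadratic form of $H_0$ is
$$\|p\|^2-\|Cp\|^2+\|(I-C)p-y\|^2+\|o\|^2.$$
Since $\|H\|\ge2$, the defect is at most $\epsilon$.

The solution of $H_0(p,y,o)=(g_1,g_2,g_3)$ is
$$p=\tfrac12(g_1+g_2-g_3),\quad y=\tfrac12(g_2-g_3)-Cp,\quad o=\tfrac12(g_2+g_3)-Cp.$$
As $\tau<1.05$, blockwise estimates give $\|H_0\|\le6$ and $\|H_0^{-1}\|\le3$. Together with $\|\Lambda-I\|\le1/2$, this yields $\kappa\le9\cdot18=162$.

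Let $V_1$ consist of the levels $s\ge\omega$, and let $V_2$ be the rest. The layers of $V_1^\omega$ and $V_2^\omega$ are $y$ and $v_{2\omega}$. We take $f=0$.

*Step 2: Subproblem 2.* On the $i$th coordinate of the chain $v$, the first frozen level is some $l_i\in\{2\omega,2\omega+1\}$. Call the value there $\beta_i$. The equations for $y$ and $o$ give $y=o=-Cp$. The remaining equations minimize $\|p\|^2+\frac12\sum_s\|v_s-v_{s-1}/2\|^2$. Eliminating the free chain variables leaves
$$\|p\|^2+\sum_i\frac{(\beta_i-2^{-l_i}(Rp)_i)^2}{2c_i},\qquad c_i=\sum_{j=0}^{l_i-1}4^{-j},$$
up to a constant. Thus $p=R^T\xi$, where $\xi_i=2^{-l_i}\beta_i/(2c_i+4^{-l_i})$.

*Step 3: Subproblem 1.* Let the frozen entries of $y$ and $o$ be those of $-C\hat p$, where $\hat p=R^T\xi$. The whole chain is free, so $v_s=2^{-s}Rp$ and $p=Cp+y$.

Put $D_{ii}=-1$ if $y_i\in W_1$, and $D_{ii}=1$ otherwise. The equations for the free entries of $y$ and the values of the frozen entries together read $y+Cp=DC(p-\hat p)$. Hence $H_{W_1}$ is nonsingular exactly when $Y=(I-DC)^{-1}$ exists, and then $p=(I-Y)\hat p$.

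Two iterations therefore act on $\xi$ by
$$\Xi=\Theta R(I-Y)R^T,\qquad\Theta=\operatorname{diag}(\theta_i),\quad\theta_i=\frac{4^{-l_i}}{2c_i+4^{-l_i}}.$$
Thus $\rho(S^\omega)^2\ge\rho(\Xi)$. With $\theta_0=16^{-\omega}/12$, we have $\theta_0\le\theta_i\le6\theta_0$.

*Step 4: Two choices.* First let $R=I$ and let $C$ be the cyclic shift. Since $\det(I-DC)=1-\det D$, nonsingularity forces $\det D=-1$. Then $Y=\frac12\sum_{j=0}^{m-1}(DC)^j$, so $Y_{ii}=\frac12$ and $Y_{ij}Y_{ji}=-\frac14$ for $i\ne j$. It follows that
$$m\rho(\Xi)^2\ge|\operatorname{tr}\Xi^2|=\tfrac14\sum_i\theta_i\Big(\sum_{j\ne i}\theta_j-\theta_i\Big)\ge\tfrac14m(m-7)\theta_0^2.$$

Next let $R=(1,0,\dots,0,1)/\sqrt2$ and let $C$ be $\tau$ times the lower nilpotent shift. Then $Y$ is unit lower triangular with $|Y_{m1}|=\tau^{m-1}$. Hence $\rho(\Xi)\ge\theta_0\tau^{m-1}/2$.

Take the choice with the larger bound and use $\sqrt{24}<5$. ∎

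### E. Proof of Lemma 2

By Appendix B, $\|C\|\le1$. The determinant is affine in each $D_{ii}$, so Step 2 never decreases its modulus, which starts at 1. This modulus is at most $2^m$, so Step 3 makes at most $m$ reversals.

Each change is an update of rank at most two, so $Y=(I-DC)^{-1}$ can be maintained in $O(m^2)$ operations per change. The determinant ratios needed for the next change can be computed within the same cost.

Identities (6) and (7) hold with $C_0=C$. At termination, (6) gives $|X_{ii}|\le2$ and $|\det X_{\{i,j\}}|\le2$. Hence $|Y_{ii}|\le3/2$ and, by (7), $|Y_{ij}|^2+|Y_{ji}|^2\le3$. Thus $\|Y\|\le3m/2$. This bound is the only property of $D$ used in Appendix B. ∎

### F. Proof of Theorem 5

*Step 1: Global conditioning.* On the Fourier mode $z^sw^j$, with $|z|=|w|=1$, the matrix $-\mathrm iL$ acts by
$$\begin{bmatrix}-2\operatorname{Im}w&\mathrm i\bar t\\-\mathrm it&2\operatorname{Im}z\end{bmatrix},\qquad t=(1-z)\bar w+1+z. \tag{11}$$
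Here $|t|^2=4-4\operatorname{Im}z\operatorname{Im}w$. The determinant is $-4$ and the trace lies in $[-4,4]$. Hence the singular values of $L$ lie in $[2\sqrt2-2,\,2\sqrt2+2]$, which gives $\kappa\le34$ in (b). The row norms give $\|L\|\ge\sqrt6$.

Each node has at most four neighbors at a different position, so in (a)
$$\|H-L\|\le4(e^\gamma-1)\le2\epsilon\le0.1.$$
Thus $\kappa\le7$ and $\|H\|\ge2$. Since $L$ is skew-symmetric, the defect is at most $\epsilon$.

*Step 2: A singular twist.* Multiply the wraparound entry of $U$ by $e^{\mathrm i\theta}$, and use this unitary matrix in $P$, $Q$, and (5). We obtain a skew-Hermitian, $2\pi$-periodic family $L(\theta)$. We claim that $L(\theta)_W$ is singular for some $|\theta|\le\pi$.

By translation, assume that $W$ contains row 1 and misses row $r$, where $2\le r\le N$. Let $Z$ consist of the nodes of $W$ in rows $1,\dots,r-1$ other than those of $b_1$. Consider vectors $x$ supported on $b_1\cup Z$ and satisfying
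$$a_1=-Q^*b_1.$$
Since $U-U^*=PQ^*$, equation (5) gives $(L(\theta)x)_{b_1}=0$. It also shows that $L(\theta)x$ vanishes on rows $r+1,\dots,N$: the only expression there that is not trivially zero is $-a_1-Q^*b_1$, at $a_N$. Hence $(L(\theta)x)_W=0$ as soon as $(L(\theta)x)_Z=0$.

Let $\Phi(\theta)$ be the square matrix taking the free variables $(b_1,x_{Z\setminus a_1})$ to $(L(\theta)x)_Z$. It is continuous and $2\pi$-periodic. For $\theta\notin2\pi\mathbb Z$,
$$\Phi=F\begin{bmatrix}-Q^*&0\\0&I\end{bmatrix},\qquad F=L(\theta)_Z+\begin{bmatrix}P^*(Q^*)^{-1}&0\\0&0\end{bmatrix}. \tag{12}$$
The Cayley transform $P^*(Q^*)^{-1}$ is skew-Hermitian, and therefore so is $F$. Also $\det(-Q^*)=(-1)^N(1-e^{-\mathrm i\theta})$. It follows that
$$\psi(\theta)=\mathrm i^{-|Z|-1}e^{\mathrm i\theta/2}\det\Phi(\theta)$$
is real, by continuity for all $\theta$. Since $\psi(\pi)=-\psi(-\pi)$, it has a zero in $[-\pi,\pi]$. This proves the claim.

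*Step 3: Part (a).* Let $x$ be a unit null vector of $L(\theta)_W$. For any nonempty set $\mathcal I$ of positions, a diagonal unitary similarity spreads the phase $\theta$ equally over the entries $U_{s,s+1}$ with $s\in\mathcal I$. This produces a matrix $\tilde L$ and a null vector $\tilde x$ of $\tilde L_W$ whose entries have the same moduli as those of $x$. By (5),
$$\|L-\tilde L\|\le4\pi/|\mathcal I|, \tag{13}$$
and the range of $L-\tilde L$ is supported on the positions $\mathcal I\cup(\mathcal I+1)$.

Suppose that at least half of $\|x\|^2$ lies at positions with $\phi\ge N/4$. Choose $\mathcal I=\{-N/8,\dots,N/8-1\}$. Then
$$\|\Omega\tilde x\|\ge\frac{e^{\gamma N/4}}{\sqrt2},\qquad
\|(H\Omega\tilde x)_W\|=\|(\Omega(L-\tilde L)\tilde x)_W\|\le\frac{16\pi}Ne^{\gamma N/8}.$$
Hence $\|H_W^{-1}\|\ge Ne^{\gamma N/8}/72$.

Otherwise, apply the same argument to $-H^T=\Omega^{-1}L\Omega$, with $\phi$ replaced by $N/2-\phi$ and $\mathcal I$ shifted by $N/2$. Since $\|H\|\ge2$ and $\gamma/8=\epsilon/20$, part (a) follows.

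*Step 4: Part (b).* Twist the first factor by $\theta$. Twist the horizontal and vertical shifts of the second factor by $\vartheta\in\mathbb T^2$, and call it $L'(\vartheta)$. Repeat Step 2 with slabs in place of rows. Formula (12) holds with $L(\theta)\otimes L'$, $-Q^*\otimes I$, and $P^*(Q^*)^{-1}\otimes L'$ in the respective places. Now $F$ is Hermitian. Suppose, for a contradiction, that $\Phi(\theta,\vartheta)$ is never singular.

Near $\theta=0$, split off the subspace of the $a_1$ variables on which $U\otimes I$ has eigenvalue $e^{\mathrm i\theta/N}$. In this continuous orthogonal splitting,
$$F=\begin{bmatrix}\cot(\theta/2N)(-\mathrm iL')+F_{11}&F_{12}\\F_{12}^*&F_{22}\end{bmatrix},$$
where the $F_{ij}$ are continuous at $\theta=0$. At $\theta=0$ the matrix $\Phi$ is block triangular, and its nonsingularity implies that of $F_{22}(0,\vartheta)$. After congruence by $\operatorname{diag}(|\tan(\theta/2N)|^{1/2}I,\,I)$, the matrix $F$ tends uniformly in $\vartheta$ to
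$$(\mp\mathrm iL'(\vartheta))\oplus F_{22}(0,\vartheta)\qquad\text{as }\theta\to0^\pm.$$

Moving $\theta$ around the circle joins these two families through nonsingular Hermitian families. Their positive eigenbundles over $\mathbb T^2$ therefore have equal Chern numbers. So the positive and negative eigenbundles of $-\mathrm iL'$ have equal Chern numbers. Their sum is a trivial bundle, so both numbers are zero.

On the other hand, the positive eigenspace of $-\mathrm iL'(\vartheta)$ is the sum of the positive eigenlines of (11) over all $(z,w)$ with $(z^N,w^N)=(e^{\mathrm i\vartheta_1},e^{\mathrm i\vartheta_2})$. Integrating curvature over this covering shows that its Chern number equals that of the eigenline bundle. If $\lambda$ is the positive eigenvalue of (11), then $(\mathrm i\bar t,\ \lambda+2\operatorname{Im}w)$ is a section of that bundle. It vanishes only at $z=w=-\mathrm i$. The two angular derivatives of $t$ there are $1-\mathrm i$ and $1+\mathrm i$, so the zero is nondegenerate. The Chern number is thus $\pm1$, a contradiction.

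Hence some $(L(\theta)\otimes L'(\vartheta))_W$ is singular, with all three angles in $[-\pi,\pi]$. Spread each twist uniformly. As in (13), each changes its factor by at most $4\pi/N$, and every factor has norm below 5. Therefore $H_W$ is within $60\pi/N$ of a singular matrix. Since $\|H\|\ge6$, part (b) follows. ∎
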